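# The effective sample size of a sparse network with nodal information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse network the community labels cannot be recovered consistently, yet one would still like to learn how they depend on nodal covariates. We determine how well this can be done for two balanced assortative communities and a general class of regression functions $f(x)=\mathbb E(c\mid x)$. Up to constants, the network is worth $nq$ labeled observations, where $q$ is an explicit function of $\|f\|$ and of the distance to the Kesten–Stigum threshold. One estimator attains the resulting rates without knowing the connection probabilities or the covariate distribution, and we prove matching lower bounds. For $\gamma$-smooth functions of $p$ covariates, the minimax rate is $n^{-\gamma/(2\gamma+p)}$ above the threshold, $n^{-\gamma/(3\gamma+p)}$ at it, and $n^{-\gamma/(4\gamma+p)}$ below it. We also obtain the minimax rates for high-dimensional logistic models. The bounds are uniform from bounded degrees to dense graphs and throughout the critical window.

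## 1. Introduction.

In many networks every node carries a list of attributes: users of a social platform have profiles, and articles in a citation network have abstracts. If the nodes belong to latent communities, one wants to know how membership depends on these covariates. The answer explains what the communities mean, classifies new nodes, and can sharpen community detection itself. This is a regression problem in which the response is never observed and the network stands in for it. We ask how many labels the network can replace.

Methods that combine edges and covariates include those of Newman and Clauset (2016) and Binkiewicz, Vogelstein and Rohe (2017). Weng and Feng (2016) posed the regression problem through the node-coupled stochastic block model (NSBM), which joins a block model for the edges to a logistic model for the labels. They proved that the coefficients can be estimated consistently when the degree diverges, and as efficiently as with known labels when it grows faster than $\log n$. They left open nonparametric regression, high-dimensional covariates and bounded degrees. Kitamura and Laage (2024) gave nonparametric estimators for diverging degrees. Both analyses pass through consistent recovery of the labels.

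At bounded degree such recovery is impossible. For two symmetric communities, even a correlated labeling can be found from the graph only above the Kesten–Stigum threshold (Decelle et al., 2011; Massoulié, 2014; Mossel, Neeman and Sly, 2015, 2018). Side information with a known law has been studied by Kanade, Mossel and Schramm (2016), Mossel and Xu (2016) and Stegehuis and Massoulié (2018). Recovery thresholds with Gaussian covariates of dimension proportional to $n$ are treated by Deshpande et al. (2018), Lu and Sen (2023) and Duranthon and Zdeborová (2023). Le Minh (2027) estimates a scalar parameter at such a threshold from several networks. These works do not give rates for a regression function.

The closest result we know concerns another model. For nonparametric two-state hidden Markov chains, Abraham, Gassiat and Naulet (2023) obtain rates in which the sample size is multiplied by the squared distance between the emission densities. This is the analogue of our subcritical regime, as is the fourth-root rate for symmetric Gaussian mixtures (Wu and Zhou, 2021). A chain does not branch, so it has no critical or supercritical regime.

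We address the three open directions together, for two balanced assortative communities. With $n$ labeled observations, the minimax rate $\delta$ is classically found by equating $n\delta^2$ to the metric entropy at scale $\delta$ (Birgé, 1983; Yang and Barron, 1999). We show that with a network and no labels, the same equation holds with $n$ replaced by $n\,q(\|f\|\vee\delta)$, where $q$ is given in (1) below.

The upper bound uses self-avoiding path sums, as in Massoulié (2014) and Hopkins and Steurer (2017), and held-out edges, as in the latter paper. Here the paths may have polynomial length, and the unknown accuracy of the resulting pseudo-labels must be estimated precisely enough not to affect the rate. The lower bound exchanges covariates for revealed labels, and then compares the block model with a percolation process. Percolation comparisons are due to Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020), but their bounds do not reach the Kesten–Stigum threshold in this model at bounded degree. We reach it by an interpolation in the style of Franz and Leone (2003).

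Section 2 sets up the model, Section 3 states the results, and Section 4 constructs the estimator. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Network Modeling with a General Regression Function.

### 2.1. Nonparametric Node-coupled Block Model.

We observe the adjacency matrix $A$ of an undirected graph on $n$ nodes and covariates $X=(x_1,\dots,x_n)$ in an arbitrary measurable space. The labels $c=(c_1,\dots,c_n)\in\{-1,1\}^n$ are hidden. The model has two parts.

(a) Given $(c,X)$, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho(1+\lambda c_ic_j)$.

(b) The pairs $(c_i,x_i)$ are i.i.d., with $x_i\sim Q$ and $P(c_i=1\mid x_i)=\{1+f(x_i)\}/2$.

The logistic model corresponds to $f(x)=\tanh(\beta^Tx/2)$. All of $f,Q,\rho,\lambda$ are unknown and may depend on $n$. The signal-to-noise ratio of the graph is
$$s=\frac{n\rho\lambda^2}{1-\rho},$$
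and the Kesten–Stigum threshold is $s=1$.

**Condition 1.** $\int f\,dQ=0$, $0<\rho\le 1/2$, $0<\lambda\le 1$, and $s\ge s_0$ for a fixed $s_0\in(0,1)$.

The first requirement says that the communities are equally likely. Since $s_0$ is arbitrary, every fixed positive expected degree is covered.

**Remark 1.** Weng and Feng (2016) allow general block models and use $A\perp X\mid c$ only as a working assumption. Here it is part of the model. Both of their simulation designs, including the one in which the logistic model is wrong, satisfy (a), (b) and Condition 1.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$, with a subscript $n$ for their empirical versions. The names of the communities are not identifiable, so the loss is
$$\operatorname{dist}(g,f)=\min(\|g-f\|,\|g+f\|).$$
Up to renaming, it also bounds the excess error of classifying a new node by the sign of $g$.

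### 2.2. Effective Sample Size.

For $0<r\le1$, define
$$
q(r)=\begin{cases} r^2/(1-s), & s\le 1-r,\\ r, & |s-1|\le r,\\ \min(s-1,1), & s\ge 1+r,\end{cases}\tag{1}
$$
and put $q(r)=1$ for $r>1$. The function $q$ is continuous and nondecreasing, and $q(r)/r^2$ is nonincreasing.

The following picture, which the proofs do not use, explains (1). Let $r=\|f\|$. The covariates at distance $\ell$ from a node carry a signal-to-noise ratio of about $r^2s^\ell$ for its label. Below the threshold these contributions are summable. At the threshold they are equal, and they become redundant after about $1/r$ steps. Above it the graph is informative by itself.

## 3. Statistical Inference without Label Recovery.

### 3.1. An Adaptive Upper Bound.

We measure the size of the model by bracketing. Let $\Delta=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$.

**Condition 2.** The function $f$ belongs to a known class $\mathcal F$ of functions into $[-1,1]$. For each $\delta\in\Delta$ there is a known finite set $\mathcal G_\delta$ of functions into $[-1,1]$. Each $g\in\mathcal G_\delta$ has an envelope $b_g$, with values in $[0,2]$ and $\|b_g\|\le\delta$, and every $f'\in\mathcal F$ satisfies $|f'-g|\le b_g$ for some $g\in\mathcal G_\delta$.

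Nets in the supremum norm satisfy this for every $Q$. Put $L(\delta)=\log|\mathcal G_\delta|+\log n$. The estimator $\hat f$ of Section 4 takes only the data, $\mathcal F$ and the sets $\mathcal G_\delta$ as input.

**Theorem 1.** *Assume Conditions 1 and 2. For each $\alpha\in(0,1)$ there is $C=C(\alpha,s_0)$ with the following property. If $n\ge C$ and $\delta\in\Delta$ satisfies*
$$L(\delta)\le n\,q(\|f\|\vee\delta)\,\delta^2,\tag{2}$$
*then $P\{\operatorname{dist}(\hat f,f)>C\delta\}\le\alpha$.*

When $\|f\|$ is bounded away from zero, (2) is the usual entropy condition for supervised regression, up to a constant. A network of any fixed positive degree then gives the same rate as observing every label. Above the threshold this holds uniformly in $f$.

### 3.2. A Matching Lower Bound.

The next theorem shows that the sample size in (2) is correct locally, around any center bounded by $1/3$.

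**Theorem 2.** *Let $f_0,f_1,\dots,f_N$ be functions into $[-1,1]$ satisfying Condition 1 with common $Q,\rho,\lambda$. Suppose that $\|f_0\|_\infty\le1/3$ and $\|f_j-f_0\|\le\delta$ for all $j$. If $J$ is uniform on $\{1,\dots,N\}$ and the data are generated with $f=f_J$, then the mutual information satisfies*
$$I(J;A,X)\le C\{n\,q(\|f_0\|\vee\delta)\,\delta^2+\log n\}\tag{3}$$
*for an absolute constant $C\ge1$. Suppose further that $f_1,\dots,f_N$ are $2\delta'$-separated in $\operatorname{dist}$, and that $\log N$ is at least four times the right side of (3). Then every estimator $\tilde f$, even one that knows $Q,\rho,\lambda$, satisfies*
$$\max_{1\le j\le N}P_{f_j}\{\operatorname{dist}(\tilde f,f_j)\ge\delta'\}\ge1/2.$$

Theorems 1 and 2 therefore match whenever local packing entropy and bracketing entropy have the same order and dominate $\log n$.

### 3.3. Nonparametric and High-dimensional Models.

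We call $\delta_n$ the minimax rate if some estimator has error $O_p(\delta_n)$ uniformly, while every estimator has error at least $\delta_n/C$ with probability at least $1/2$ for some $f$. Condition 1 is in force throughout.

**Corollary 1.** *Let $\mathcal F$ consist of the functions into $[-1,1]$ in a Hölder ball of smoothness $\gamma>0$ on $[0,1]^p$, and let $Q$ be uniform. With $w_n=n^{-\gamma/(3\gamma+p)}$, the minimax rate is*
$$
\delta_n=\begin{cases}\{(1-s)/n\}^{\gamma/(4\gamma+p)}, & s\le 1-w_n,\\ n^{-\gamma/(3\gamma+p)}, & |s-1|\le w_n,\\ \{n\min(s-1,1)\}^{-\gamma/(2\gamma+p)}, & s\ge1+w_n.\end{cases}
$$
*For $\delta_n\le r\le r_0$, where $r_0>0$ depends only on the ball, the minimax rate over $\{f\in\mathcal F: r/2\le\|f\|\le2r\}$ is $\{nq(r)\}^{-\gamma/(2\gamma+p)}$. The estimator $\hat f$ attains all these rates, and does so for every $Q$.*

The Kesten–Stigum threshold thus changes the exponent of a nonparametric rate. The width $w_n$ of the transition depends on the smoothness of the regression function.

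**Corollary 2.** *Let $Q=N(0,I_p)$ and $f(x)=\tanh(\beta^Tx/2)$, where $\|\beta\|_2\le1$ and $\beta$ has at most $d$ nonzero entries. Suppose that $d\to\infty$, that $p/d\ge n^a$ for a fixed $a>0$, and that $R=d\log(p/d)/n\le1$. The minimax rate for $\pm\beta$ in Euclidean norm is*
$$
\begin{cases}\{(1-s)R\}^{1/4}, & s\le 1-R^{1/3},\\ R^{1/3}, & |s-1|\le R^{1/3},\\ \{R/\min(s-1,1)\}^{1/2}, & s\ge1+R^{1/3}.\end{cases}
$$
*If $\|\beta\|_2$ is bounded away from zero, the error of $\hat f$ is $O_p(R^{1/2})$ for every $s\ge s_0$.*

### 3.4. Community Detection.

For a real vector of node scores $y$, let $\operatorname{ov}(y)=(y^Tc)^2/(n\|y\|_2^2)$, with $\operatorname{ov}(0)=0$. Section 4 also produces scores $\hat y$. Once $f$ is strong enough to be learned, not knowing it costs only a constant factor.

**Theorem 3.** *Assume Conditions 1 and 2, and let $r=\|f\|$.*

*(i) If $nr^2q(r)\ge\log n$, every $y=y(A,X)$ satisfies $\mathbb E\operatorname{ov}(y)\le Cq(r)$ for an absolute constant $C$, even if it uses the true parameters.*

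*(ii) For each $\alpha\in(0,1)$ there is $C=C(\alpha,s_0)$ such that, if (2) holds for some $\delta\le r/C$ in $\Delta$, then $P\{\operatorname{ov}(\hat y)\ge q(r)/C\}\ge1-\alpha$.*

## 4. Construction of the Estimators.

We propagate a guess for $f$ through the graph to obtain pseudo-labels, and regress these on covariates that have not yet been used. Near the threshold, discarding a fixed fraction of the graph would change the order of $q$. We therefore set aside a fixed fraction of the covariates, but a possibly vanishing fraction of the edges. Below, $C_0$ is a sufficiently large absolute constant.

### 4.1. Pseudo-labels via Self-avoiding Paths.

For each integer $1\le k\le\sqrt n/2$, put $\eta=1/(4k)$. Fix a partition of the nodes into $H,S_0,S_1,S_2$, with $|H|=\lfloor\eta n\rfloor$ and the other sizes as equal as possible. Let $T=S_0\cup S_1\cup S_2$. For the unordered pairs in $T$, draw independent Bernoulli$(\eta)$ variables $\Omega_{ij}$, and hold out the pairs with $\Omega_{ij}=1$.

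Take $\delta\in\Delta$, $g\in\mathcal G_\delta$, $\rho',\lambda'\in n^{-3}\mathbb Z\cap(0,1]$ and $t\in n^{-1}\mathbb Z\cap[-1,1]$. Define
$$
w_{ij}=\frac{(1-\Omega_{ij})(A_{ij}-\rho')}{(1-\eta)\rho'\lambda'},\qquad
u_i=\frac1k\sum_{\ell=1}^k\operatorname{Ave}\big[w_{ii_1}w_{i_1i_2}\cdots w_{i_{\ell-1}i_\ell}\{g(x_{i_\ell})-t\}\big]
$$
for $i\in S_1\cup S_2$. The average is over all sequences of distinct nodes of $T\setminus\{i\}$ with $i_\ell\in S_0$.

Given $m\in\{1,\dots,n\}$, rescale $u$ to Euclidean norm $\sqrt m$ unless it is zero. Clip its entries to $[-1,1]$, and then subtract the mean on each of $S_1$ and $S_2$. The resulting vector $y$ satisfies
$$\|y\|_2^2\le m,\qquad |y_i|\le2,\qquad \sum_{i\in S_1}y_i=\sum_{i\in S_2}y_i=0.\tag{4}$$
Write $L=L(\delta)$ and $\epsilon=\sqrt{knL}/m$. A tuple $(k,\delta,g,\rho',\lambda',t,m)$ with $\epsilon\le1/C_0$ is called a *probe*.

### 4.2. Calibration and Selection.

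Let $\kappa=\rho\lambda$ and $a_b=\sum_{i\in S_b}y_ic_i$ for $b=1,2$. The statistic
$$R_b(\phi)=\sum_{i\in S_b}y_i\phi(x_i)$$
estimates $a_b\langle f,\phi\rangle$, so it determines $f$ only up to an unknown factor. Two further statistics remove this factor. With $\hat\rho$ the observed edge density, let
$$U=\frac1\eta\sum_{i\in S_1,\,j\in S_2}\Omega_{ij}(A_{ij}-\hat\rho)y_iy_j,\qquad
V_v=\Big(\sum_{i\in S_1}A_{vi}y_i\Big)\Big(\sum_{j\in S_2}A_{vj}y_j\Big).$$
Split $H$ into $\lceil160L\rceil$ equal blocks, dropping any remainder, and let $V$ be the median of the block means of $V_v$. Then $U$ estimates $\kappa a_1a_2$ and $V$ estimates $\kappa^2a_1a_2$.

Put $\nu=\sqrt{\hat\rho/n}+1/n$ and $\Phi_\delta=\{g_1,\ g_1\pm g_2:g_1,g_2\in\mathcal G_\delta\}$. Call $f'\in\mathcal F$ *compatible* if for every probe there are real numbers $a_1',a_2',\kappa'$ such that
$$|R_b(\phi)-a_b'\langle f',\phi\rangle_n|\le C_0(\sqrt{mL}\,\|\phi\|_n+L)\quad\text{for } b=1,2,\ \phi\in\Phi_\delta,\tag{5}$$
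$$|U-\kappa'a_1'a_2'|\le C_0\epsilon m^2(|\kappa'|+\nu),\qquad |V-\kappa'^2a_1'a_2'|\le C_0\epsilon m^2(\kappa'^2+\nu^2).\tag{6}$$

**Algorithm 1.**

(a) Compute $y$, $R_b$, $U$ and $V$ for every probe.

(b) Output a compatible $\hat f$ whose empirical norm is within $1/n$ of the smallest possible. If none exists, output any member of $\mathcal F$.

(c) Among the probes with $\|g\|_n>0$, maximize
$$\frac{|R_1(g)|-C_0(\sqrt{mL}\,\|g\|_n+L)}{\sqrt m\,\|g\|_n}.\tag{7}$$
Output $\hat y$, equal to the maximizing probe's $y$ on $S_1$ and to zero elsewhere. If there is no such probe, put $\hat y=0$.

The guarantees hold for any choices made in (b) and (c).

## 5. Discussion.

A single quantity, $nq(\|f\|\vee\delta)$, governs how well the dependence of membership on covariates can be learned at scale $\delta$. It does so for general function classes and on both sides of the threshold. Several questions remain.

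1. Algorithm 1 searches over nets and sums over long paths, and it does not run in polynomial time. We do not know whether the critical rate can be attained efficiently.
2. The results concern two balanced assortative communities. For many communities or very unequal sizes, the Kesten–Stigum threshold need not be the information-theoretic one, and we expect (1) to change. Inequality (16) below holds for any law of $A$ given balanced binary labels, and may help with other network models.
3. The term $\log n$ in (2) and (3) is negligible in Corollaries 1 and 2. For a parametric model of fixed dimension it is not, and there our results are not sharp.

## Appendix.

***Notations and Preliminaries.*** The letter $C$ denotes constants that may change from line to line, and $n$ is large. Under Condition 1 the labels are independent fair signs. Given $c$, the covariates are independent of each other and of $A$, and $x_i$ has $Q$-density $1+c_if$. Also $n\rho\ge s_0/2$ and $\lambda^2\ge s_0/n$.

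We use three standard bounds, with absolute constants.

* *Bernstein's inequality.* A sum of independent terms bounded by $b$, with total variance at most $\sigma^2$, is within $C(\sigma\sqrt L+bL)$ of its mean except with probability $2e^{-20L}$.
* *Median of means.* For $N\ge\lceil160L\rceil$ independent variables with a common mean and variances at most $\sigma^2$, the median of $\lceil160L\rceil$ block means is within $C\sigma\sqrt{L/N}$ of the mean except with probability $e^{-20L}$. This follows from the inequalities of Chebyshev and Hoeffding.
* *Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.6). A matrix with at most $n$ rows and columns and independent centered Bernoulli$(\eta)$ entries, where $\eta n\ge\log n$, has operator norm at most $C\sqrt{\eta n\log n}$ except with probability $n^{-2}$.

**Lemma 1.** *With probability at least $1-C/(s_0n)$, the following statements hold. We have $\rho/2\le\hat\rho\le2\rho$. For every probe, (5) and (6) hold with $(f',a_1',a_2',\kappa')=(f,a_1,a_2,\kappa)$. For every $\delta\in\Delta$ and $\phi\in\Phi_\delta\cup\{f\}\cup\{b_g:g\in\mathcal G_\delta\}$,*
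$$\big|\|\phi\|_n-\|\phi\|\big|\le C\sqrt{L(\delta)/n}.\tag{8}$$

*Proof.* All constants here are absolute and do not depend on $C_0$. For each $\delta$ there are at most $e^{10L}$ probes and $5e^{2L}$ functions $\phi$. Since $L\ge\log n$, failure probabilities of order $e^{-20L}$ can be summed over all choices.

Bernstein's inequality bounds both $|\|\phi\|_n^2-\|\phi\|^2|$ and $|\langle f,\phi\rangle_n-\langle f,\phi\rangle|$ by $C(\|\phi\|\sqrt{L/n}+L/n)$. The first bound gives (8).

Condition on $c$, $A$, $\Omega$ and the covariates in $S_0$. This fixes $y$. By (4), $R_b(\phi)$ is a sum of independent bounded terms with mean $a_b\langle f,\phi\rangle$ and variance at most $2m\|\phi\|^2$. It is therefore within $C(\sqrt{mL}\|\phi\|+L)$ of that mean. Since $|a_b|\le\sqrt{mn}$ and $m\le n$, the previous paragraph allows us to pass to empirical inner products and norms. This proves (5).

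The entries of $A$ are pairwise independent, so $\operatorname{Var}\hat\rho\le4\rho/n^2$. By Chebyshev's inequality we may assume that $|\hat\rho-\rho|\le\min(\rho/2,\sqrt{\rho/n})$. Let $\Gamma=(\Omega_{ij}-\eta)_{i\in S_1,j\in S_2}$. We may also assume, for all $k$, that $\|\Gamma\|_{\rm op}\le C\sqrt{\eta n\log n}$. For each probe this is at most $C\eta\epsilon m$.

In the definition of $U$, write
$$A_{ij}-\hat\rho=\kappa c_ic_j+(\rho-\hat\rho)+\{A_{ij}-\mathbb E(A_{ij}\mid c)\}.$$
By (4) and the bound on $\Gamma$, the first two terms contribute $\kappa a_1a_2$, with error at most $C\epsilon m^2(\kappa+\sqrt{\rho/n})$. For the third, condition on $c$, $X$, $\Omega$ and the entries that are not held out. The variance of the sum is at most
$$2\rho\sum\Omega_{ij}y_i^2y_j^2\le2\rho(\eta m^2+4m\|\Gamma\|_{\rm op})\le C\rho\eta m^2.$$
Its contribution to $U$ is thus at most $C\eta^{-1}(m\sqrt{\rho\eta L}+L)\le C\epsilon m^2\nu$.

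Finally, condition on $c$, $X$, $\Omega$ and the edges within $T$. The variables $V_v$, $v\in H$, are independent. The two factors of $V_v$ are independent, with means $\kappa c_va_b$ and variances at most $2\rho m$. Since $a_1^2+a_2^2\le mn$, the variable $V_v$ has mean $\kappa^2a_1a_2$ and variance at most
$$4\rho^2m^2+2\rho\kappa^2m^2n\le4m^2n^2(\kappa^2+\rho/n)^2.$$
The requirement $\epsilon\le1/C_0$ gives $n/k\ge C_0^2L$, so $H$ is large enough for the median-of-means bound. That bound gives the second part of (6). ∎

**Lemma 2.** *Given $\alpha$, there are $C_1,C_2$ depending on $\alpha,s_0$ with the following property. Let $r=\|f\|$ and $q=q(r)$. Suppose that $nr^2q\ge C_2$ and $\|g-f\|\le r/2$. Take*
$$k=\lfloor1/\max(r,1-s)\rfloor,\qquad m=\lfloor nq/C_1\rfloor,$$
*and obtain $\rho',\lambda',t$ by rounding $\rho,\lambda,\int g\,dQ$ down to their grids. Then $P(a_1\ge m,\ a_2\ge m)\ge1-\alpha/2$.*

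*Proof.* Note that $1\le k\le1/r\le\sqrt n/2$. Put $D=\sum_{j=0}^ks^{-j}$. We first check that
$$kr^2\le q,\qquad D\le\frac{D}{k^2r^2}\le\frac Cq.\tag{9}$$
Only the last inequality needs comment. For $j\le k$ we have $s^{-j}\le e^{1/s_0}$, because $\log(1/s)\le(1-s)/s$. Hence $D\le Ck$, which suffices when $s\le1+r$. When $s>1+r$, use $kr\ge1/2$ and $D\le s/(s-1)$.

Replacing $(\rho,\lambda)$ by $(\rho',\lambda')$ changes the law of $(c,X,A)$ by at most $2/n$ in total variation. We may therefore work under the rounded parameters. Their signal-to-noise ratio $s'$ is at least $s(1-1/n)$. Direct calculation gives
$$\mathbb E(w_{ij}\mid c)=c_ic_j,\qquad \mathbb E(w_{ij}^2\mid c)=\sigma(1+\lambda_*c_ic_j),$$
where $\sigma=n/\{(1-\eta)s'\}$ and $\lambda_*=\lambda'(1-2\rho')/(1-\rho')\in[0,1]$.

Put $z_v=g(x_v)-t$ and $\mu=\langle f,g\rangle\ge r^2/2$. Then
$$\mathbb E(c_vz_v\mid c)=\mu+c_v\Big(\int g\,dQ-t\Big)\in[0,2\mu],\qquad \mathbb E(z_v^2\mid c)\le Cr^2.$$

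*Two paths.* For a self-avoiding path $\pi=(i_0,\dots,i_\ell)$, let $Z_\pi=\mu^{-1}c_{i_0}w_{i_0i_1}\cdots w_{i_{\ell-1}i_\ell}z_{i_\ell}$. Then $\mathbb EZ_\pi=1$. Suppose that $\pi,\pi'$ end at $v,v'$ and have $e$ common edges. The labels telescope along each path, so
$$\mathbb EZ_\pi Z_{\pi'}=\frac{\sigma^e}{\mu^2}\,\mathbb E\Big[c_vz_v\,c_{v'}z_{v'}\prod_{\{i,j\}\text{ common}}(1+\lambda_*c_ic_j)\Big].$$
The common edges form a forest, so the product is nonnegative with mean one. It follows that $\mathbb EZ_\pi Z_{\pi'}=1$ if $e=0$ and $v\ne v'$, and in general
$$\mathbb EZ_\pi Z_{\pi'}\le\begin{cases}4\sigma^e,&v\ne v',\\ C\sigma^e/r^2,&v=v'.\end{cases}\tag{10}$$

*Variance of the signal.* The variable $(\mu|S_b|)^{-1}\sum_{i\in S_b}c_iu_i$ is the average of $Z_\pi$ over a random path. Its length is uniform on $\{1,\dots,k\}$, and given its length it is uniform among self-avoiding paths in $T$ from $S_b$ to $S_0$. Let $\pi,\pi'$ be independent such paths, and condition on $\pi$ and the length of $\pi'$.

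Put $n_0=|T|-k\ge n(1-2\eta)$. The endpoint restrictions have probability bounded below under the unrestricted uniform law. Hence the probability that $j$ specified positions of $\pi'$ hold specified nodes is at most $Cn_0^{-j}$. Moreover, for $j\le k$,
$$(\sigma/n_0)^j\le s^{-j}(1-2\eta)^{-3k}\le8s^{-j}.$$

The common edges split into maximal node-disjoint segments. We bound the average of (10) by summing over their possible arrangements. A segment with $j$ edges has at most $2k^2$ choices of direction and of positions in the two paths. It prescribes $j+1$ nodes of $\pi'$ and contributes a factor $\sigma^j$. Its total weight is therefore at most
$$\zeta=\frac{2k^2}{n_0}\sum_{j=1}^k(\sigma/n_0)^j\le\frac{Ck^2D}{n}\le\frac{C}{nr^2q}\le\frac12.$$
Weights of disjoint segments multiply. Pairs with $v\ne v'$ and $e\ge1$ thus contribute at most $C\sum_{l\ge1}\zeta^l\le C\zeta$.

If $v=v'$, single out the segment containing $v$, allowing it to have no edges. It lies at the end of both paths, so its weight is at most $8D/n_0$. These pairs contribute at most $Cr^{-2}(D/n)\sum_{l\ge0}\zeta^l$. By (9),
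$$\operatorname{Var}\Big(\frac1{\mu|S_b|}\sum_{i\in S_b}c_iu_i\Big)\le\frac{C}{nr^2q}.\tag{11}$$

*Size of an entry.* To bound $\mathbb Eu_i^2/\mu^2$, let both paths start at $i$. The same probability bound holds for positions other than the first. The event $\pi=\pi'$ contributes at most
$$\frac{C}{r^2k^2}\sum_{\ell=1}^k(\sigma/n_0)^\ell\le\frac{CD}{r^2k^2}.$$
Otherwise, single out the segment containing $i$, again possibly without edges. If it has $j$ edges, it prescribes $j$ further nodes, so its weight is at most $8D$. When $v=v'$, it is disjoint from the terminal segment, because $\pi\ne\pi'$. These pairs contribute at most $CD\{1+D/(nr^2)\}$. By (9),
$$\mathbb Eu_i^2\le C\mu^2/q.\tag{12}$$

*Conclusion.* Apply Chebyshev's inequality to (11) and Markov's inequality to (12). For large $C_1$ and $C_2$, with probability at least $1-\alpha/4$,
$$\sum_{i\in S_b}c_iu_i\ge\mu n/10\ge2\sqrt m\,\|u\|_2,\qquad b=1,2.$$
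After rescaling, each sum is at least $2m$. Clipping reduces it by at most $m/4$, since $(|x|-1)_+\le x^2/4$. Centering reduces it by at most $\sqrt{m/|S_b|}\,|\sum_{i\in S_b}c_i|$, which exceeds $m/2$ with probability at most $4/m$. Increasing $C_2$ makes $8/m+2/n\le\alpha/4$. ∎

**Lemma 3.** *Let $A$ follow the block model of Condition 1. Let the pairs $(c_i,Z_i)$ be i.i.d., with $Z\perp A\mid c$ and $\mathbb E\{\mathbb E(c_1\mid Z_1)^2\}\le r^2\le1$. Suppose that $q=q(r)$ satisfies $nr^2q\ge\log n$. Then $M=\mathbb E(cc^T\mid A,Z)$ satisfies, for an absolute constant $C$,*
$$\mathbb E\|\mathbb E(c\mid A,Z)\|_2^2\le\mathbb E\|M\|_{\rm op}\le Cnq.$$

*Proof.* The first inequality holds because conditional covariance matrices are positive semidefinite. For the second, use the Frobenius norm. Since $q\ge r^2$, we have $q^2\ge1/n$, so it suffices to prove $\mathbb EM_{12}^2\le Cq^2$. We may assume $s\le2$.

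*Interpolation.* Consider an experiment that reveals $Z$, reveals each $A_{ij}$ with probability $t$, and reveals a Poisson$(v/n)$ number of exact copies of each $c_ic_j$. All these choices are independent. The reference law has the same observation pattern, but all observed values are independent: the $Z_i$ have their marginal law, the $A_{ij}$ are Bernoulli$(\rho)$, and the copies are fair signs. Let $F(t,v)$ be the Kullback–Leibler divergence from the reference law. In this step $M$ denotes the posterior matrix of the current experiment.

Given $c$, the likelihood ratio of $A_{12}$ is $1+c_1c_2W$, where $W=\lambda(A_{12}-\rho)/(1-\rho)$. Write $\mathbb E_0$ for the reference expectation. Since $\lambda\in(0,1]$ and $\rho\le1/2$,
$$\mathbb E_0W=0,\qquad 0\le\mathbb E_0W^j\le \mathbb E_0W^2=s/n\quad(j\ge2).$$
On $[-1,1]$ define
$$\varphi(x)=(1+x)\log(1+x)-x=\sum_{j\ge2}\frac{(-x)^j}{j(j-1)},$$
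and put $\psi(x)=\mathbb E_0\varphi(xW)$ and $\chi(x)=\{\varphi(x)+\varphi(-x)\}/2\ge x^2/2$. The chain rule for relative entropy gives
$$\partial_vF=\frac{n-1}2\,\mathbb E\chi(M_{12}),\qquad \partial_tF=\binom n2\mathbb E\psi(M_{12}^-)\le\binom n2\mathbb E\psi(M_{12}).$$
Here $M_{12}^-$ is computed without $A_{12}$, and the inequality is Jensen's.

Every entrywise power of $M$ is positive semidefinite with unit diagonal. By exchangeability, $\mathbb EM_{12}^j\ge-1/(n-1)$. Applying this to the odd terms in the series for $\psi$, whose coefficients are nonpositive, we obtain
$$\mathbb E\psi(M_{12})\le\frac sn\Big\{\mathbb E\chi(M_{12})+\frac1{n-1}\Big\}.$$
Thus $\partial_tF\le s\,\partial_vF+1$. For $\omega>0$, integration along $v=\omega+s(1-t)$ gives $F(1,\omega)\le F(0,s+\omega)+1$. Also $F(1,0)\ge0$, and $\mathbb EM_{12}^2$ increases with $v$. Hence, in the original experiment $(t,v)=(1,0)$,
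$$\frac{(n-1)\omega}{4}\,\mathbb EM_{12}^2\le F(0,s+\omega)+1.\tag{13}$$

*Percolation.* Let $t=0$ and $v\le3$. The copies form a Poisson multigraph. Let $\Sigma$ be its surplus, that is, the number of edges minus $n$ plus the number of components. Under the true law, the likelihood ratio equals
$$2^\Sigma\prod_{\text{components }\mathcal C}\ \frac12\sum_\pm\prod_{i\in\mathcal C}\{1\pm c_i\mathbb E(c_i\mid Z_i)\}.$$
Put $h=\mathbb E\{c_1\mathbb E(c_1\mid Z_1)\}\le r^2$. Given the multigraph, the factor of $\mathcal C$ has mean $\{(1+h)^{|\mathcal C|}+(1-h)^{|\mathcal C|}\}/2\le\cosh(r^2|\mathcal C|)$.

The component of a fixed node is stochastically no larger than a Poisson$(v)$ branching tree $\mathcal T$. Using Jensen's inequality and $\log\cosh x\le x\min(1,x)\le2x(1-e^{-x})$, we find
$$F(0,v)\le\mathbb E\Sigma+2nr^2\theta,\qquad\theta=1-\mathbb Ee^{-r^2|\mathcal T|}.\tag{14}$$
The branching property gives $1-\theta=e^{-r^2-v\theta}$, so $\theta+\theta^2/2\le r^2+v\theta$. Therefore $\theta\le2(v-1)_++2r$, and $\theta\le r^2/(1-v)$ if $v<1$.

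We bound the surplus by the usual exploration. At step $j$, choose an active node, or an untouched node if none is active. Reveal its edges to all nodes not yet chosen, and activate its untouched neighbors. Let $Y_j$ be the number of other active nodes at the start of the step, and $\xi_j$ the number newly activated. Then $Y_1=0$ and $Y_{j+1}=(Y_j+\xi_j-1)_+$. Given the past, $\xi_j$ is binomial with mean at most $v(1-j/n)$. A surplus edge either leads to an active node or repeats an edge, so $\mathbb E\Sigma\le(v/n)\sum_j\mathbb EY_j+C$.

Put $\tau=\max(v-1,n^{-1/3})$, $j_0=\lceil2\tau n\rceil$ and $e_j=\mathbb EY_j^2$. Then
$$e_{j+1}\le e_j+2(\tau-j/n)\mathbb EY_j+C.$$
The maximum $e_*$ of $e_j$ over $j\le j_0\wedge n$ satisfies $e_*\le j_0(2\tau\sqrt{e_*}+C)$, so $\sqrt{e_*}\le C\tau^2n$. These steps contribute at most $C\tau^3n^2$ to $\sum_j\mathbb EY_j$. For $j\ge j_0$ we have $\mathbb EY_j\le(n/j)(e_j-e_{j+1}+C)$. Summation by parts bounds their contribution by $ne_*/j_0+Cn\log n$. Hence
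$$\mathbb E\Sigma\le C\{n(v-1)_+^3+\log n\}.\tag{15}$$

*Choice of $\omega$.* Take $\omega=(1-s)/2$ if $s\le1-r$, and $\omega=q$ otherwise. In both cases $v=s+\omega\le3$, and
$$\theta\le Cq,\qquad r^2\le2\omega q,\qquad(v-1)_+^3\le8\omega q^2.$$
Since $\log n\le nr^2q$, (14) and (15) give $F(0,v)+1\le Cn\omega q^2$. Now apply (13). ∎

***Proof of Theorem 1.*** Work on the event of Lemma 1, and write $r=\|f\|$. By (2), $L\le n\delta^2$, so the error in (8) is at most $C\delta$. Choose $g,\hat g\in\mathcal G_\delta$ approximating $f,\hat f$ as in Condition 2. Both differences $f-g$ and $\hat f-\hat g$ have norm at most $\delta$ and empirical norm at most $C\delta$. Since $f$ is compatible,
$$\|\hat f\|_n\le\|f\|_n+1/n\le r+C\delta.$$
Applying (8) to $\hat g$ gives $\|\hat f\|\le r+C\delta$. This proves the theorem if $r\le C_3\delta$, for any fixed $C_3$.

Suppose that $r>C_3\delta$, with $C_3$ large. The constants below do not depend on $C_3$. With $q=q(r)$, we have $nr^2q\ge C_3^2L$, so Lemma 2 applies. By (2) and (9), its tuple satisfies
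$$L/m\le C\delta^2,\qquad\epsilon\le C\delta\sqrt{k/q}\le C\delta/r.$$
It is therefore a probe. We work also on the event $a_1,a_2\ge m$.

Let $a_1',a_2',\kappa'$ witness the compatibility of $\hat f$ for this probe. Put $t_b=a_b'/a_b$ and $\theta=\kappa'/\kappa$. Since $\kappa^2=s\rho(1-\rho)/n$, we have $\nu\le C\kappa$. Comparing (6) for $f$ and for $\hat f$ gives
$$|\theta t_1t_2-1|\le\xi(1+|\theta|),\qquad|\theta^2t_1t_2-1|\le\xi(1+\theta^2),\qquad\xi=C\delta/r\le1/4.$$
If $|\theta|\ge1$, the second inequality gives $|t_1t_2|\le1+2\xi$. If $|\theta|<1$, then
$$0<t_1t_2=\frac{(\theta t_1t_2)^2}{\theta^2t_1t_2}\le\frac{(1+2\xi)^2}{1-2\xi}.$$
In either case, $\tau=|t_b|\le1+C\delta/r$ for some $b$.

Multiply $\hat f$ and $\hat g$ by the sign of $t_b$, taken as $1$ if $t_b=0$, and call the results $f^*$ and $g^*$. Comparing (5) for $f$ and $\hat f$, and dividing by $a_b\ge m$, gives
$$|\langle f-\tau f^*,\phi\rangle_n|\le C\delta(\|\phi\|_n+\delta),\qquad\phi\in\Phi_\delta.$$
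First take $\phi=g$. We have $\langle f,g\rangle_n\ge\|g\|_n(r-C\delta)$ and $\|g\|_n\ge\delta$, so the Cauchy–Schwarz inequality gives $\tau(r+C\delta)\ge r-C\delta$. Thus $|\tau-1|\le C\delta/r$.

Now take $\phi=g-g^*$. It is within $C\delta$ of $f-\tau f^*$ in empirical norm, so $\|\phi\|_n^2\le C\delta(\|\phi\|_n+\delta)$. Hence $\|\phi\|_n\le C\delta$. By (8), $\|\phi\|\le C\delta$, and therefore $\|f-f^*\|\le C\delta$. ∎

***Proof of Theorem 2.*** Every $f_j$ has mean zero, so $J$ is independent of $(c,A)$. Let $\tilde c_i$ equal $c_i$ with probability $\pi_0=6\|f_0\|^2\le2/3$ and zero otherwise, with independent erasures. We exchange these revealed labels for covariates, one node at a time. Put
$$O_i=(A,x_1,\dots,x_i,\tilde c_{i+1},\dots,\tilde c_n),$$
and let $O_i^-$ be $O_i$ without $x_i$. Then $I(J;O_0)=0$, $O_n=(A,X)$, and
$$I(J;O_i)-I(J;O_{i-1})=I(J;x_i\mid O_i^-)-\pi_0\,I(J;c_i\mid O_i^-).$$

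Let $m_i=\mathbb E(c_i\mid J,O_i^-)$ and $\bar m_i=\mathbb E(c_i\mid O_i^-)$. Given $(J,O_i^-)$, the covariate $x_i$ has $Q$-density $1+m_if_J$. Compare it with the density $1+\bar m_if_0\ge2/3$, which does not involve $J$. Bounding relative entropy by the $\chi^2$ divergence gives
$$I(J;x_i\mid O_i^-)\le\tfrac32\,\mathbb E\|m_if_J-\bar m_if_0\|^2\le3\delta^2\,\mathbb Em_i^2+3\|f_0\|^2\,\mathbb E(m_i-\bar m_i)^2.$$
Pinsker's inequality gives $I(J;c_i\mid O_i^-)\ge\frac12\mathbb E(m_i-\bar m_i)^2$. By the choice of $\pi_0$, the terms involving $m_i-\bar m_i$ cancel. Summing over $i$,
$$I(J;A,X)\le3\delta^2\sum_{i=1}^n\mathbb Em_i^2.\tag{16}$$

Put $r=\|f_0\|\vee\delta$ and $Z_i=(x_i,\tilde c_i)$. Given $J$, we have $\mathbb E\{\mathbb E(c_i\mid Z_i)^2\}\le\pi_0+\|f_J\|^2\le(4r)^2$, and $O_i^-$ is a function of $(A,Z)$. Let $r_n$ solve $nr_n^2q(r_n)=\log n$. Lemma 3, applied with $(4r\wedge1)\vee r_n$, bounds (16) by $Cn\delta^2q(4r\vee r_n)$.

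If $4r\ge r_n$, this is at most $Cn\delta^2q(r)$. Otherwise $\delta\le r_n$, and it is at most $C\log n$. This proves (3). An estimate at distance less than $\delta'$ from $f_J$ identifies $J$, so the last assertion follows from Fano's inequality. ∎

***Proof of Corollaries 1 and 2.*** For the Hölder class, let $\delta_n(r)$ solve
$$nq(r\vee\delta)\delta^2=\delta^{-p/\gamma}.$$
It is nonincreasing in $r$, and $\delta_n(0)=\delta_n$. For $r\ge\delta_n$ it equals $\{nq(r)\}^{-\gamma/(2\gamma+p)}$. It lies between $n^{-1/2}$ and $n^{-\gamma/(4\gamma+p)}$, so $\delta_n(r)^{-p/\gamma}$ dominates $\log n$. The class has supremum-norm entropy $O(\delta^{-p/\gamma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Theorem 1, with $\delta$ a large multiple of $\delta_n(\|f\|)$, gives the upper bounds.

For the lower bounds, take $r=0$ or $r\in[\delta_n,r_0]$. Let $f_0$ be $r$ times a fixed smooth function of mean zero and norm one. Divide the cube into $N_0\asymp\delta_n(r)^{-p/\gamma}$ equal cells. In each cell, either add or omit a rescaled smooth bump of mean zero and height $\varepsilon\delta_n(r)$. For small constants $\varepsilon$ and $r_0$, these functions lie in the required class and $\|f_0\|_\infty\le1/3$.

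Their pairwise inner products are nonnegative, so $\operatorname{dist}$ is the ordinary distance between them. The Varshamov–Gilbert bound selects $e^{N_0/C}$ of them at mutual distances at least $\varepsilon\delta_n(r)/C$. The right side of (3) is at most $C(\varepsilon^2N_0+\log n)$, so Theorem 2 applies for small $\varepsilon$.

For the logistic class, write $f_\beta(x)=\tanh(\beta^Tx/2)$. On the unit ball, $\|f_\beta-f_{\beta'}\|\asymp\|\beta-\beta'\|_2$. The upper bound is the Lipschitz property, and the lower bound follows by restricting to the event that $|\beta^Tx|$ and $|\beta'^Tx|$ are below a large constant.

On each support $S$ of size $d$, take a Euclidean net of mesh $\delta/\sqrt d$, with envelope $\min(2,\delta\|x_S\|_2/\sqrt d)$. This gives $L(\delta)\le Cd\log(pn)\le CnR$. Theorem 1 yields the rate solving $q(\|f\|\vee\delta)\delta^2=R$, which proves the upper bounds.

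For the lower bound, there are $e^{nR/C}$ binary vectors of weight $d$ at mutual Hamming distances at least $d/2$ (Massart, 2007, Lemma 4.10). Scale them to have norm a small multiple of the claimed rate, and apply Theorem 2 with $f_0=0$. The term $\log n$ is negligible because $d\to\infty$. ∎

***Proof of Theorem 3.*** With $M=\mathbb E(cc^T\mid A,X)$, we have $\mathbb E\{\operatorname{ov}(y)\mid A,X\}\le\|M\|_{\rm op}/n$. Part (i) follows from Lemma 3.

For (ii), work on the events used in the proof of Theorem 1. By (5), the criterion (7) of every probe is at most $\|f\|_n|a_1|/\sqrt m$. For the selected probe this is at most $\|f\|_n\sqrt{n\operatorname{ov}(\hat y)}$, by (4).

For the probe of Lemma 2, we have $a_1\ge m$, $L\le Cm\delta^2$ and $\langle f,g\rangle_n\ge\|g\|_n(r-C\delta)$. By (5), its criterion is at least $\sqrt m(r-C\delta)\ge\sqrt m\,\|f\|_n/2$. Comparing the two bounds gives $\operatorname{ov}(\hat y)\ge m/(4n)\ge q(r)/C$. ∎
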